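# The Query Complexity of Robust Federated Model Evaluation under Wasserstein Meta-Distributional Shifts

Claude

*Autonomous unpublished manuscript*

## Abstract

In the federated evaluation framework of Najafi, Mahdizadeh Sani and Farnia, a server asks $K$ clients for their adversarial losses at radii of its choice. From the answers it certifies a model on an unseen network whose meta-distribution is close in Wasserstein distance. Their certificate covers the average risk and uses polynomially many queries per client. We determine how many queries are necessary.

For every nondecreasing, right-continuous penalty $u$ of the client risk, the least number of queries per client that permits consistent evaluation is the largest number of contacts, counted with multiplicity, between $u$ and an increasing, strongly convex majorant. This number is one for the risk CDF, two for the average risk, and $2m$ for a convex piecewise linear penalty with $m$ increasing pieces. Every positive integer occurs. With one query fewer, no number of clients or local samples is enough.

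For smooth penalties that are not concave, such as the squared risk, no finite budget suffices. We prove that the minimax error with $q$ queries per client is then of exact order $K^{-1/2}+\big(q\min\{q,\log K\}\big)^{-2}$.

## 1. Introduction

A model trained by federated learning is often tested on one network and deployed on another. Najafi et al. (2025) describe each network by a meta-distribution, whose samples are the data distributions of individual clients. They bound the average risk over all networks in a Wasserstein ball around the source. The server never sees data. It sends a radius $\rho$ to a client and receives that client's worst-case loss within distance $\rho$.

Each answer requires an adversarial optimization on the client's device and discloses something about its data. For this reason the framework gives every client a *query budget*. The bisection algorithm of Najafi et al. needs a budget polynomial in $K$ and in the logarithm of the inverse accuracy. They leave the risk CDF under Wasserstein shifts to future work.

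Suppose that the budget is fixed at one, two or ten queries, while the number of clients grows. What can still be certified? Each client holds a concave curve, its adversarial loss as a function of $\rho$. The adversary spends most of its transport budget on the clients where it does the most damage, and a few points of a curve do not reveal how much a given client should receive. On the other hand, the server needs only a population quantity, and it may put different questions to different clients.

We study this question for the worst-case expectation of a penalty $u$ of the client risk. Thresholds give the risk CDF, and the identity gives the average risk. Hinge functions underlie superquantiles (Pillutla et al., 2024), and powers are used as fairness objectives (Li et al., 2020).

**Our Contribution:** Section 3 states the problem. In Section 4, Theorem 4.2 gives the exact budget for every penalty, with no smoothness assumption. Matching protocols are non-adaptive, while the lower bound holds against adaptive randomized servers. In this measure the risk CDF is strictly easier than the average risk. Also, a sum of two penalties that need two queries each can need four.

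In Section 5, Theorem 5.1 gives the minimax error for every smooth non-concave penalty, up to constants and for all $K$ and $q$. With enough clients the error decays as $q^{-4}$. By contrast, deterministic bounds on the empirical robust program cannot improve on $q^{-2}$ (Section 6).

We know of no earlier lower bound on this query budget. Appendix A discusses related work and credits the tools we borrow. The remaining appendices contain the proofs.

## 2. Notations and Preliminaries

Let $\mathcal Z$ be a compact metric space. The transportation cost $c:\mathcal Z^2\to[0,1]$ is continuous and vanishes exactly on the diagonal. The model under evaluation is fixed. Its loss $\ell:\mathcal Z\to[0,1]$ is upper semicontinuous and normalized so that $\max\ell=1$. These conditions make the extrema below attained.

For a distribution $P$ on $\mathcal Z$, write $R(P)=\mathbb E_P\ell$. Let $\mathcal W_c$ be the optimal transport cost. The ball $\mathcal G_\varepsilon(\mu)$ consists of the meta-distributions $\mu'$ that admit a coupling $(P,P')$ with $\mu$ satisfying $\mathbb E\,\mathcal W_c(P,P')\le\varepsilon$. Throughout, $0<\varepsilon\le1$.

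The *loss curve* and the *cost curve* of $P$ are
$$g_P(\rho)=\max\{R(P'):\mathcal W_c(P,P')\le\rho\},\qquad d_P(x)=\min\{\mathcal W_c(P,P'):R(P')\ge x\}.$$
Mixing distributions shows that $g_P$ is concave and $d_P$ is convex. Both are nondecreasing and continuous, with $g_P(1)=1$, $d_P(0)=0$ and $d_P(1)\le1$. They determine each other through
$$g_P(\rho)\ge x\iff d_P(x)\le\rho.\tag{1}$$
Let $\mathcal D$ be the set of continuous convex nondecreasing $d:[0,1]\to[0,1]$ with $d(0)=0$. Let $\mathcal D_1$ be its set of $1$-Lipschitz members.

A *penalty* is a nondecreasing, right-continuous $u:[0,1]\to[0,1]$ with $u(0)=0<u(1)$. Its robust value is
$$V_u(\mu,\varepsilon)=\sup_{\mu'\in\mathcal G_\varepsilon(\mu)}\mathbb E_{P\sim\mu'}\,u(R(P)).$$

We use the duality theorem of Blanchet and Murthy (2019, Theorem 1 and Remark 1). It concerns a Polish space, a bounded upper semicontinuous $f$, and a nonnegative lower semicontinuous cost $\tilde c$ vanishing exactly on the diagonal. The supremum of $\mathbb E f$ over the transport ball of radius $\varepsilon$ around the law of $X$ equals $\inf_{\gamma\ge0}\{\gamma\varepsilon+\mathbb E\sup_y[f(y)-\gamma\tilde c(X,y)]\}$. Taking $f=u\circ R$ and $\tilde c=\mathcal W_c$ gives
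$$V_u(\mu,\varepsilon)=\min_{\gamma\ge0}\big\{\gamma\varepsilon+\mathbb E_\mu M_\gamma(d_P)\big\},\tag{2}$$
where
$$M_\gamma(d)=\max_{x\in[0,1]}\,[u(x)-\gamma d(x)]=\max_{\rho\in[0,1]}\,[u(g(\rho))-\gamma\rho]\in[0,1].$$
The objective in (2) is convex and $1$-Lipschitz in $\gamma$, and it has a minimizer in $[0,1/\varepsilon]$. We write $M^u_\gamma$ when the penalty needs to be named.

## 3. Problem Definition

**Data Generation:** Clients $1,\dots,K$ hold independent samples $P_1,\dots,P_K$ from an unknown meta-distribution $\mu$. To isolate the cost of querying, we let client $k$ compute its answers from $P_k$. Remark 6.1 treats finite local datasets.

**Server-Client Query Policy:** A query is a pair $(k,\rho)$, and its answer is $g_{P_k}(\rho)$. This is the query value $\mathsf{QV}_k(h,\rho)$ of Najafi et al. for the model $h$ under evaluation. A *$q$-query protocol* sends at most $q$ queries to each client. It may be randomized, and each query may depend on all earlier answers from all clients.

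**Our Problem Setup:** The server knows $u$, $\varepsilon$ and $(\mathcal Z,c,\ell)$, and it outputs an estimate $\widehat V$. The minimax error is
$$\mathsf{Err}_u(K,q,\varepsilon)=\sup_{(\mathcal Z,c,\ell)}\ \inf_{q\text{-query protocols}}\ \sup_\mu\ \mathbb E\,\big|\widehat V-V_u(\mu,\varepsilon)\big|.$$
The *query number* $q^*(u)$ is the least $q\ge1$ such that, for every $\varepsilon$, this error tends to zero as $K\to\infty$. It is infinite if there is no such $q$. Remark 6.2 translates our results into one-sided certificates.

## 4. The Exact Query Budget

The query number can be read from the graph of the penalty.

**Definition 4.1 (Contact number).** A Lipschitz function $D:[0,1]\to\mathbb R$ is an *admissible majorant* of $u$ if $D\ge u$, $D(0)>0$, and there is $\kappa>0$ such that $D'\ge\kappa$ almost everywhere and $D(x)-\kappa x^2$ is convex.

A *contact* is a point $x$ with $D(x)=u(x)$. It is *double* if
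$$\liminf_{y\to x}\frac{D(y)-u(y)}{|y-x|}=0,$$
and *simple* otherwise. The *contact number* $\tau(u)$ is the supremum, over admissible majorants, of the number of contacts, with double contacts counted twice.

We always have $\tau(u)\ge1$. Indeed, for small $\theta>0$, the function $\theta e^x+\max_y[u(y)-\theta e^y]$ is admissible and has a contact.

**Theorem 4.2.** *For every penalty $u$,*
$$q^*(u)=\tau(u).$$
*More precisely:*

1. *If $q\ge\tau(u)$, then $\mathsf{Err}_u(K,q,\varepsilon)\to0$ for every $\varepsilon$. This is achieved by non-adaptive protocols that use one bit of each answer.*
2. *If $q<\tau(u)$, there are $\varepsilon_0,\Delta>0$ and an instance $(\mathcal Z,c,\ell)$ with the following property. For every $\varepsilon\le\varepsilon_0$, two meta-distributions have robust values at least $\Delta$ apart, yet give the same transcript law for every $K$ and every $q$-query protocol.*

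The proof is in Appendix C. To evaluate $\tau$ for step functions we need one more notion.

**Definition 4.3 (Empty cup).** Consider a finite planar set with distinct abscissae. A nonempty subset, ordered from left to right, is an *empty cup* if its successive chords have strictly increasing slopes, and every point of the set between two successive members lies strictly below their chord.

The *corners* of a step penalty $u$ are the points $(x,u(x))$ at its finitely many jumps.

**Corollary 4.4.** *The query numbers of the following penalties are exact.*

| Penalty | $q^*(u)$ |
|---|---|
| Threshold $\mathbf 1(x\ge\lambda)$ (risk CDF) | $1$ |
| Any concave penalty, including $u(x)=x$ (average risk) | $2$ |
| Convex piecewise linear, with $m$ distinct positive slopes | $2m$ |
| Step penalty | size of the largest empty cup of its corners |
| $C^2$ and not concave | $\infty$ |

A step penalty with $m$ corners on a convex parabola needs exactly $m$ queries, so every integer occurs. For $0<\theta<1$, the hinge $(x-\theta)_+$ needs two queries, while $\frac12\big(x+(x-\theta)_+\big)$ needs four.

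## 5. Minimax Rates for Smooth Penalties

The last row of the table includes $x^2$ and normalized exponentials. For these penalties every fixed budget leaves a residual error, whose order is given by the next result.

**Theorem 5.1.** *Let $u\in C^2[0,1]$ be a penalty that is not concave. There is $\varepsilon_0>0$ such that, for all $\varepsilon\le\varepsilon_0$, $K\ge3$ and $q\ge1$,*
$$\mathsf{Err}_u(K,q,\varepsilon)\ \asymp\ \frac1{\sqrt K}+\frac1{q^2\,\min\{q,\log K\}^2}.$$
*The implied constants depend only on $u$ and $\varepsilon$. The upper bound holds for all $\varepsilon\le1$.*

The proof is in Appendix D. With unlimited clients, accuracy $\Delta$ takes $\Theta(\Delta^{-1/4})$ queries per client. With $K$ clients, the parametric rate $K^{-1/2}$ is attained exactly when $q\gtrsim K^{1/4}/\log K$.

The exponent four combines two effects. On an interval where $u''>0$, a cost curve can carry $m$ independent bumps of height about $m^{-2}$, and $M_\gamma$ records whether at least one is present. The OR of $m$ bits can in turn be approximated by a polynomial of degree about $\sqrt m$. The server can estimate the population mean of such a polynomial without learning the OR for any one client.

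## 6. Finite Local Samples, Certificates, and Deterministic Bounds

The following remarks are proved in Appendix E.

**Remark 6.1 (Finite Local Samples).** Suppose each client answers from the empirical law of $n$ independent samples. The lower bounds of both theorems hold unchanged for every $n\ge1$. For Lipschitz $u$, the upper bounds hold with the additional term $\mathrm{Lip}(u)\sqrt{\pi/(2n)}$.

**Remark 6.2 (Certificates).** If $\widehat V$ has expected error at most $e$, then $\widehat V+e/\delta$ bounds $V_u$ from above with probability $1-\delta$. Conversely, suppose an upper bound is valid with probability $0.9$ for all $\mu$. Then for some $\mu$, with probability at least $0.65$, it exceeds $V_u$ by a constant multiple of our lower bounds.

**Remark 6.3 (Deterministic Bounds).** Let $u$ and $\varepsilon$ be as in Theorem 5.1. Suppose a deterministic $q$-query protocol always returns an upper bound on $V_u\big(\frac1K\sum_k\delta_{P_k},\varepsilon\big)$. Then for every $K$ its worst-case excess is $\Omega(q^{-2})$.

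## 7. Conclusion

The budget needed for Wasserstein meta-robust evaluation is the contact number of the penalty. When the penalty is smooth and this number is infinite, Theorem 5.1 gives the full tradeoff between clients and queries.

Our lower bounds concern radius queries about the model being evaluated. They do not apply if clients will evaluate other models or report $M_\gamma$ directly. We have not determined the optimal rate in $K$ at the critical budget $q=\tau(u)$, or the effect of noisy answers.

## References

- Z. Artstein and A. Shapira. Detecting random sets by samplings from their values. arXiv:2104.12373, 2021.
- J. Blanchet and K. Murthy. Quantifying distributional model risk via optimal transport. *Mathematics of Operations Research*, 2019.
- A. Bogdanov, Y. Ishai, E. Viola and C. Williamson. Bounded indistinguishability and the complexity of recovering secrets. *CRYPTO*, 2016.
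- P. Edelman and R. Jamison. The theory of convex geometries. *Geometriae Dedicata*, 1985.
- J. Hausman and W. Newey. Individual heterogeneity and average welfare. *Econometrica*, 2016.
- T. Li, M. Sanjabi, A. Beirami and V. Smith. Fair resource allocation in federated learning. *ICLR*, 2020.
- N. Linial and N. Nisan. Approximate inclusion-exclusion. *Combinatorica*, 1990.
- Y. Liu, Z. Li, P. You and A. Cherukuri. Distributionally robust federated learning with multi-source data. arXiv:2609.20501, 2026.
- P. Massart. The tight constant in the Dvoretzky–Kiefer–Wolfowitz inequality. *Annals of Probability*, 1990.
- A. Najafi, S. Mahdizadeh Sani and F. Farnia. Certifiably robust model evaluation in federated learning under meta-distributional shifts. *ICML*, 2025. arXiv:2410.20250.
- N. Nisan and M. Szegedy. On the degree of Boolean functions as real polynomials. *Computational Complexity*, 1994.
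- K. Pillutla, Y. Laguel, J. Malick and Z. Harchaoui. Federated learning with superquantile aggregation for heterogeneous data. *Machine Learning*, 2024.
- R. Pinchasi, R. Radoičić and M. Sharir. On empty convex polygons in a planar point set. *Journal of Combinatorial Theory, Series A*, 2006.
- Y. Polyanskiy, A. T. Suresh and Y. Wu. Sample complexity of population recovery. *COLT*, 2017.
- Y. Wu and P. Yang. Chebyshev polynomials, moment matching, and optimal estimation of the unseen. *Annals of Statistics*, 2019.

## A. Review of Related Work

**Robust federated evaluation.** The meta-distributional ball and the query policy are due to Najafi et al. (2025). Their optimality statement says that the certificate converges to the true robust average as the network and the local datasets grow. It does not concern the number of queries. Liu et al. (2026) give out-of-sample guarantees for federated learning with an ambiguity set built from several sources, which is a different problem.

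**Identification from few observations.** Hausman and Newey (2016) show that cross-sectional demand data need not identify average welfare. This is similar in spirit to our one-query impossibility for the average risk. Artstein and Shapira (2021) recover random sets from points sampled inside them. They obtain a positive two-point result for intervals, and they use independently added caps to show that no fixed number of points suffices for planar convex sets. Our bump construction resembles theirs, although the observation model and the target differ.

**Borrowed tools.** Lemma C.1 is an instance of the Euler relation for free sets in convex geometries (Edelman and Jamison, 1985; see also Pinchasi et al., 2006). We include a proof for completeness. Conditioning on parity is the standard way to match low-order marginals; see Bogdanov et al. (2016) for its connection with approximate degree. The square-root behavior of OR goes back to Linial and Nisan (1990) and Nisan and Szegedy (1994). Gaining a logarithm through Chebyshev polynomials, with a matching lower bound by moment matching, follows Wu and Yang (2019). The Boolean problem in Appendix D.2 is a variant of lossy population recovery (Polyanskiy et al., 2017).

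## B. Auxiliary Lemmas

**Lemma B.1 (Realization).** *There is one instance $(\mathcal Z,c,\ell)$, with $c$ a metric, in which every $d\in\mathcal D_1$ is the cost curve of a point mass.*

*Proof.* Take $\mathcal Z=[0,1]\times\mathcal D_1$, with
$$c\big((r,d),(r',d')\big)=\min\{1,|r-r'|+\|d-d'\|_\infty\},\qquad \ell(r,d)=\max\{x:d(x)\le r\}.$$
The space is compact, and the sets $\{\ell\ge x\}=\{d(x)\le r\}$ are closed.

Let $P=\delta_{(0,d)}$. If $\ell(r',d')=x$, then $d(x)\le r'+\|d-d'\|_\infty$ and $d(x)\le1$. Hence $c((0,d),z')\ge d(\ell(z'))$ for all $z'$. Jensen's inequality gives $\mathcal W_c(P,P')\ge d(R(P'))$, so $d_P\ge d$. The choice $P'=\delta_{(d(x),d)}$ gives $d_P(x)\le d(x)$. ∎

We therefore regard laws on $\mathcal D_1$ as meta-distributions.

**Lemma B.2 (Adaptivity).** *Let $\nu_0,\nu_1$ be laws on $\mathcal D$.*

1. *Suppose every deterministic adaptive $q$-query strategy on one client gives answer laws within total variation $\beta$. Then every $q$-query protocol gives transcript laws within $K\beta$.*
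2. *If $(d(x_1),\dots,d(x_q))$ has the same law under $\nu_0$ and $\nu_1$ for all $x_1,\dots,x_q$, then one may take $\beta=0$.*

*Proof.* For part 1, change the law of one client at a time. Given the server's coins and the other curves, the transcript is a function of that client's answers to a deterministic strategy.

For part 2, (1) shows that the $q$-point marginals of $g$ also agree. We prove by induction on $j$ that the first $j$ answers, together with $g(r_{j+1}),\dots,g(r_q)$, have the same law under $\nu_0$ and $\nu_1$ for all fixed radii $r_{j+1},\dots,r_q$. The case $j=0$ has just been shown. If the rule choosing the next radius has finite range, the inductive step follows by summing over its values. A general measurable rule is a pointwise limit of such rules. Continuity of $g$ lets us pass to the limit in law. ∎

**Lemma B.3 (From a dual gap to a gap in value).** *Let $\nu_0,\nu_1$ be laws on $\mathcal D_1$, and let $\gamma_0>0$ satisfy $\mathbb E_{\nu_1}M_{\gamma_0}-\mathbb E_{\nu_0}M_{\gamma_0}\ge\Delta$. Suppose that, $\nu_1$-almost surely, $u-\gamma_0d$ has a maximizer $x$ with $d(x)\ge\varepsilon_0>0$. Then for each $\varepsilon\le\varepsilon_0$ there is $a\in(0,1]$ such that the laws $\mu_0,\mu_1$ of $a\,d$ satisfy*
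$$V_u(\mu_1,\varepsilon)-V_u(\mu_0,\varepsilon)\ge\Delta.$$

*Proof.* For $\gamma<\gamma_0$ we have $M_\gamma\ge M_{\gamma_0}+(\gamma_0-\gamma)\varepsilon_0$ under $\nu_1$. So the left derivative of $\mathbb E_{\nu_1}M_\gamma$ at $\gamma_0$ is $-\varepsilon_1$ for some $\varepsilon_1\in[\varepsilon_0,1]$. By convexity, $\gamma_0$ is optimal in (2) for $(\nu_1,\varepsilon_1)$. It is also feasible for $(\nu_0,\varepsilon_1)$, so the values at radius $\varepsilon_1$ differ by at least $\Delta$. Multiplying the curves and the radius by $a=\varepsilon/\varepsilon_1$ leaves (2) unchanged. ∎

A round of *ternary search* evaluates a function at the two trisection points of the current interval. It then discards the outer third next to the smaller observed value.

**Lemma B.4.** *Let $F$ be concave and $\beta$-Lipschitz on an interval of length $\omega$. Suppose every observed value is within $\Delta$ of $F$. After $k\ge1$ rounds, the largest observed value is within $3\Delta+(2/3)^k\beta\omega$ of $\max F$.*

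*Proof.* No observed value exceeds $\max F+\Delta$. Fix a maximizer $x^*$. If it is never discarded, it lies within $(2/3)^k\omega$ of an evaluated point.

Otherwise, by symmetry, suppose it is discarded with $x^*<x_1<x_2$. Then $F(x_1)-F(x_2)\le2\Delta$. Since $x_1-x^*\le x_2-x_1$, concavity gives $F(x^*)-F(x_1)\le2\Delta$. ∎

## C. Proofs of the Statements in Section 4

### C.1 Sufficiency of $\tau(u)$ queries

We first express $M_\gamma$ for a step penalty as a signed sum over empty cups. We then approximate a general penalty by step penalties whose cups have at most $\tau(u)$ points.

**Lemma C.1.** *For a nonempty finite planar set with distinct abscissae, $\sum_S(-1)^{|S|-1}=1$, where $S$ ranges over its empty cups.*

*Proof.* We use induction on the size of the set. Fix a point $p$. Call a point $a$ to its right *visible* if the slope of $pa$ strictly exceeds the slope of $pz$ for every point $z$ in between.

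We claim that deleting $p$ gives a bijection from the empty cups of size at least two that start at $p$ to the empty cups of the visible set. Every later member of a cup starting at $p$ is visible, so this map is well defined.

Conversely, let $S'$ be an empty cup of the visible set. Slopes from $p$ increase along that set, so $\{p\}\cup S'$ is strictly convex. Its first chord satisfies the emptiness condition by visibility. Let $z$ be a non-visible point between successive members $a,a'$ of $S'$, and let $b$ be the last visible point before $z$. Then $z$ is on or below the line $pb$. This line is on or below the chord $aa'$ at the abscissa of $b$, and strictly below it at the abscissa of $a'$. Hence $z$ is strictly below the chord, which proves the claim.

If $p$ is not the rightmost point, its visible set is nonempty. By induction, the cups starting at $p$ contribute $1-1=0$. The rightmost point contributes $1$. ∎

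**Lemma C.2.** *Let $v$ be a step penalty with corners $(x_i,y_i)$. For all $d\in\mathcal D$ and $\gamma\ge0$,*
$$M^v_\gamma(d)=\sum_{S\text{ an empty cup}}(-1)^{|S|-1}\min_{i\in S}\big(y_i-\gamma d(x_i)\big)_+.\tag{3}$$

*Proof.* Let $A_t$ be the set of corners with $y_i\ge t+\gamma d(x_i)$. Then $M^v_\gamma(d)=\int_0^1\mathbf 1(A_t\ne\emptyset)\,dt$.

Since $d$ is convex, a corner on or above a chord of $A_t$ belongs to $A_t$. So the empty cups of $A_t$ are exactly the empty cups of the full corner set that are contained in $A_t$. Lemma C.1 gives
$$\mathbf 1(A_t\neq\emptyset)=\sum_S(-1)^{|S|-1}\mathbf 1(S\subseteq A_t).$$
Integrating over $t$ proves (3). ∎

Discretizing the graph of $u$ directly can create new cups. The next lemma avoids this by first bending the graph slightly and then choosing the corners with care.

**Lemma C.3.** *Suppose $\tau(u)<\infty$. For every sufficiently small $\eta>0$, there is a step penalty $v$ whose empty cups have size at most $\tau(u)$, such that $|M^v_\gamma(d)-M^u_\gamma(d)|\le4\eta$ for all $d\in\mathcal D$ and $\gamma\le1/\varepsilon$.*

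*Proof.* Put $\phi(y)=\eta^{-1}\log(1+\eta y)$ and $w=\phi\circ u$. Then $w$ is a penalty and $\|w-u\|_\infty\le\eta$. Take $\eta$ small enough that $2\eta\le w(1)$.

**Part I: a finite net.** For each integer $j\ge2$ with $j\eta\le w(1)$, let $z_j=\min\{x:w(x)\ge j\eta\}$. Let $a_j$ maximize $w(x)-\eta e^{\beta(x-z_j)}$, where $\beta$ is large. The maximum is at least $(j-1)\eta$. Hence
$$w(a_j)>(j-1)\eta,\qquad a_j>0,\qquad \eta e^{\beta(a_j-z_j)}\le1.$$
For large $\beta$ this gives $a_j\le z_j+\varepsilon\eta(1-z_j)$, an inequality that is automatic when $z_j=1$. By convexity, $d(a_j)\le d(z_j)+\varepsilon\eta$ for all $d\in\mathcal D$.

Let $F_0=\{a_j\}$. If $j\eta\le w(x)<(j+1)\eta$ and $j\ge2$, then
$$w(x)-\gamma d(x)\le w(a_j)-\gamma d(a_j)+3\eta.$$
Points with $w(x)<2\eta$ contribute less than $2\eta$. So any step penalty $v\le w$ that agrees with $w$ on $F_0$ has the required accuracy. It remains to control its cups. If $F_0$ is a single point we are done, so assume otherwise.

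Each $a\in F_0$ is a point where a smooth increasing function, a constant plus an exponential, touches $w$ from above. Thus there are $0<s'<s''$ such that
$$w(y)\le w(a)+\max\{s'(y-a),\,s''(y-a)\}\qquad\text{for all }y\in[0,1].\tag{4}$$

**Part II: candidate corners.** Between consecutive points of $F_0$, let $H$ be the least concave majorant of $w$ on that closed interval. By (4), these pieces agree with $w$ on $F_0$ and have slopes in $[s',s'']$. They form a Lipschitz function $H\ge w$ on $[\min F_0,\max F_0]$.

Since $w$ is upper semicontinuous, the set $X=\{H=w\}$ is closed, and $H$ is affine on its gaps. The slope bounds on $H$ extend (4) to every $a\in X$.

The function $H$ is concave on small one-sided neighborhoods of every point. Moreover,

> $(\ast)$ if $X$ accumulates at $x$ from both sides, then $H$ is concave near $x$.

This needs proof only for $x\in F_0$. There the smooth function touching $w$ from above has some derivative $s$, and limits along $X$ give $H'(x-)\ge s\ge H'(x+)$.

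Choose finite sets $F_0\subseteq F_1\subseteq\cdots\subseteq X$ whose union is dense in $X$ and contains the countably many kinks of $H$. Let $v_N$ be the step penalty with corners $(x,w(x))$ for $x\in F_N$. We claim that some $v_N$ has no empty cup of size $r=\tau(u)+1$. It then has no larger one, because consecutive members of an empty cup form an empty cup.

**Part III: a limit of cups.** Suppose every $v_N$ has such a cup, with abscissae $x^N_1<\dots<x^N_r$. Along a subsequence, $x_i^N\to x_i\in X$, and the chord lines converge to lines $\lambda_1,\dots,\lambda_{r-1}$. Their slopes are nondecreasing and lie in $[s',s'']$.

By emptiness and density, $\lambda_i\ge H$ on $X\cap[x_i,x_{i+1}]$. Since $H$ is affine on gaps, $\lambda_i\ge H\ge w$ on all of $[x_i,x_{i+1}]$.

Add the line $\lambda_0$ of slope $s'/2$ through $(x_1,w(x_1))$ and the line $\lambda_r$ of slope $s''$ through $(x_r,w(x_r))$. By (4), $\Lambda=\max_{0\le i\le r}\lambda_i$ majorizes $w$ and has $\Lambda(0)>0$. It equals $w$ at each $x_i$. Since $\phi^{-1}(y)=(e^{\eta y}-1)/\eta$, the function $D=\phi^{-1}\circ\Lambda$ is an admissible majorant of $u$ with a contact at every $x_i$.

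Some of the $x_i$ may coincide, but no three do. Three points in strictly convex position cannot lie on a concave part of $H$. If they converged to $x$, they would therefore eventually straddle $x$ strictly, contradicting $(\ast)$.

Suppose $x_i=x_{i+1}=x$. We claim that, on at least one side, $X$ accumulates at $x$ and $\lambda_i$ is the one-sided tangent of $H$. If the pair lies on one closed side of $x$ along a subsequence, this follows from one-sided concavity. Otherwise the pair eventually straddles $x$ strictly. By $(\ast)$, the point $(x,w(x))$ is then on or above its chord, so $x\notin F_N$ for arbitrarily large $N$. Hence $x$ is not a kink, and the chord slopes tend to $H'(x)$. This proves the claim.

**Part IV: making merged contacts double.** For such a pair, define
$$T=\phi^{-1}\circ\max_{j\le i}\lambda_j\quad\text{if the side is the right},\qquad T=\phi^{-1}\circ\max_{j\ge i}\lambda_j\quad\text{if it is the left}.$$
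Then $T\le D$. On the chosen side $T=\phi^{-1}\circ\lambda_i$, and on the other side $T=D$. So $T\ge u$ on a neighborhood $J$ of $x$. Also $T(y)-u(y)=o(|y-x|)$ along $X$ on the chosen side.

Shrink $J$ so that it avoids $0$ and the other limit points. Let $\chi\ge0$ be a smooth bump supported inside $J$, with $\chi(x)=1$. On $J$, replace $D$ by $\max\{D-\theta\chi,\,T\}$.

For small $\theta>0$, both functions in this maximum are strongly convex with slopes bounded away from zero. The maximum equals $D$ off the support of $\chi$, and it equals $T$ near $x$. The result is therefore admissible, and $x$ is now a double contact.

Doing this in disjoint neighborhoods for all merged pairs gives total multiplicity at least $r>\tau(u)$, a contradiction. ∎

*Proof of Theorem 4.2, part 1.* Take $v$ from Lemma C.3, and restrict $\gamma$ to the multiples of $\eta$ in $(0,1/\varepsilon]$. Divide the clients evenly among the finitely many pairs $(\gamma,S)$, where $S$ is an empty cup of $v$.

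For a client assigned to $(\gamma,S)$, draw $t$ uniformly from $[0,1]$. If $t\ge\min_{i\in S}y_i$, record $0$. Otherwise query the radii $(y_i-t)/\gamma$ for $i\in S$, and record whether each answer is at least the corresponding $x_i$. This uses at most $\tau(u)$ queries.

By (1), the recorded bit has mean $\mathbb E_\mu\min_{i\in S}(y_i-\gamma d_P(x_i))_+$. Insert the sample means into (3), and minimize (2) over the grid. The expected error is at most $5\eta+C(u,\eta,\varepsilon)K^{-1/2}$, uniformly over instances and $\mu$. Since $\eta$ is arbitrarily small, the claim follows. ∎

### C.2 Necessity of $\tau(u)$ queries

*Proof of Theorem 4.2, part 2.* Choose an admissible $D$ with contacts $x_1,\dots,x_r$ of total multiplicity greater than $q$. Adding a small multiple of $\prod_i(x-x_i)^2$ makes these the only contacts. It preserves admissibility and multiplicities.

Choose disjoint closed neighborhoods $J_i\subset(0,1]$ of the contacts, relative to $[0,1]$. Choose smooth cutoffs $0\le\chi_i\le1$, supported in $J_i$ and equal to $1$ on smaller closed neighborhoods $J_i'$. By upper semicontinuity, $u-D\le-\beta<0$ outside $\bigcup_iJ_i'$.

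Let $S_i$ be uniform on $[-3\eta,3\eta]$ and $\Theta_i$ uniform on $[0,2\pi]$, all independent. Define
$$\xi_i^0(x)=S_i+\eta\sin\Theta_i,\qquad
\xi_i^1(x)=\begin{cases}S_i+\eta\sin\Theta_i+\eta,&x_i\text{ simple},\\ S_i+\eta\sin(\Theta_i+x-x_i),&x_i\text{ double}.\end{cases}$$
For $b\in\{0,1\}^r$ and $\gamma_0=\mathrm{Lip}(D)+1$, set
$$d_b=\frac1{\gamma_0}\Big(D-D(0)-\sum_i\chi_i\,\xi_i^{b_i}\Big).$$
Fix $\eta<\beta/10$ so small that every $d_b$ lies in $\mathcal D_1$ and has slope at least $\kappa/(2\gamma_0)$. Let $\nu_0$ and $\nu_1$ be the laws of $d_b$ when $b$ is uniform among the strings of even and odd parity, respectively.

**The marginals agree.** Given $q$ points, some $J_i$ contains fewer of them than the multiplicity of $x_i$. If it contains none, $b_i$ does not affect the values at these points. If it contains one point $x$, the contact is double, and $\xi_i^0(x)$ and $\xi_i^1(x)$ have the same law. In both cases, flipping $b_i$ changes the parity and preserves the joint law of the $q$ values.

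**The dual values differ.** Since $|\xi_i^{b_i}|\le5\eta$, the maximum defining $M_{\gamma_0}(d_b)$ is attained in $\bigcup_iJ_i'$. On this set $d_b$ is at least a fixed $\varepsilon_0>0$. We have
$$M_{\gamma_0}(d_b)=D(0)+\max_i\,(S_i+W_i^{b_i}),\qquad W_i^{a}=\max_{J_i'}\,(u-D+\xi_i^a-S_i).$$
Here $W_i^0=\eta\sin\Theta_i\le W_i^1\le2\eta$, and both variables are independent of $S_i$.

The inequality $W_i^0\le W_i^1$ is strict with positive probability. This is clear for a simple contact. For a double contact, take $y_n\to x_i$ from one side with $(D-u)(y_n)=o(|y_n-x_i|)$. Whenever $\cos\Theta_i$ has the sign of $y_n-x_i$, the value at $y_n$ eventually exceeds the value at $x_i$.

Let $F_i^a$ be the distribution function of $S_i+W_i^a$. Then $F_i^0\ge F_i^1$ everywhere, and
$$F_i^0(t)-F_i^1(t)=\frac{\mathbb E(W_i^1-W_i^0)}{6\eta}>0\qquad\text{for }|t|\le\eta.$$
Summing the distribution function of the maximum over the two parity classes gives
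$$\Delta:=\mathbb E_{\nu_1}M_{\gamma_0}-\mathbb E_{\nu_0}M_{\gamma_0}=2^{1-r}\int_{\mathbb R}\prod_{i=1}^r\big(F_i^0(t)-F_i^1(t)\big)\,dt>0.$$
Lemma B.3 turns this into a gap in robust value. Rescaling preserves the equality of marginals, so Lemmas B.1 and B.2 finish the proof. ∎

### C.3 Computing the contact number

*Proof of Corollary 4.4.* An admissible $D$ is strictly increasing. So a contact $x$ satisfies $x>0$ and $u(y)<u(x)$ for all $y<x$.

*Steps and thresholds.* Contacts are corners, they are simple, and together they form an empty cup. Conversely, take the polygon through an empty cup with abscissae $x_1<\dots<x_r$. Extend it with a small positive slope on the left and a large slope on the right. Add $\theta(x-x_i)(x-x_{i+1})$ on each edge, and add $\theta(x-x_1)^2$ and $\theta(x-x_r)^2$ on the respective extensions. For small $\theta>0$ this is admissible and has $r$ contacts.

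*Concave penalties.* The difference $D-u$ is strictly convex, so there is at most one contact. Choose an interior point $x_0$ where $u'(x_0)$ exists and is positive. The tangent there plus $\theta(x-x_0)^2$ gives a double contact.

*Convex piecewise linear penalties.* Each increasing piece contains at most one contact, and there is none where $u=0$. Let $\lambda_i$ be the line of the $i$th increasing piece, and let $x_i$ be an interior point of that piece. For small $\theta$, the function
$$\max\Big\{\theta e^x,\ \max_i\,[\lambda_i(x)+\theta(x-x_i)^2]\Big\}$$
is admissible and has $m$ double contacts.

*Smooth non-concave penalties.* There is a closed interval inside $(0,1)$ on which $u'$ and $u''$ are positive. Extend $u$ from this interval by a nearly flat increasing parabola on the left and a steep one on the right. This gives an admissible majorant with infinitely many contacts. ∎

## D. Proofs of the Statements in Section 5

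In this appendix, constants depend only on $u$ and $\varepsilon$. The unnumbered constant $C$ may change from line to line.

### D.1 The upper bound

The main step is a single-client estimator whose bias is much smaller than its fluctuations.

**Lemma D.1.** *Let $u\in C^2[0,1]$ be a penalty and let $\gamma\in[0,1/\varepsilon]$. Let $Q\ge2$ and $S\ge0$ be integers with $L=2^S\le Q$. There is a randomized procedure that makes at most $CQ$ queries to any curve and returns $\widehat M$ with*
$$|\mathbb E\widehat M-M_\gamma|\le C(QL)^{-2},\qquad |\widehat M-M_\gamma|\le e^{C_2L}Q^{-2}.$$

*Proof.* Write $f(\rho)=u(g(\rho))-\gamma\rho$ and $M=\max_{[0,1]}f$.

**Part I: cells.** Let $I=\lceil4\log_2Q\rceil$, and query $g(2^{-i})$ for $1\le i\le I+1$. For $i\le I$, set $a_i=2\big(g(2^{-i})-g(2^{-i-1})\big)$, so that $\sum_i a_i\le2$.

By concavity, $g$ is $\sigma_i$-Lipschitz on the *block* $[2^{-i},2^{1-i}]$, where $\sigma_i=2^ia_i$. Put $A=1+\|u''\|_\infty$. Taylor's theorem, $u'\ge0$ and the concavity of $g$ show that $f(\rho)-A\sigma_i^2\rho^2/2$ is concave on this block. Since $u\circ g$ is nondecreasing, ignoring $[0,2^{-I})$ lowers the maximum by at most $\gamma Q^{-4}$.

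At *resolution* $m\in[Q,Q^2]$, cut block $i$ into $\lceil ma_i\rceil+1$ equal cells. The total number of cells is $N\le2m+2I\le Cm$. Set $\alpha=A/m^2$.

Within a block, let $\omega$ be the cell width and let $\delta_j$ be the increment of $f$ over cell $j$. Since $\sigma_i\omega\le1/m$, we have $|\omega f'|\le C$ and
$$\delta_{j+1}\le\delta_j+\alpha,\qquad \delta_{j+1}-2\alpha\le\omega f'\le\delta_{j-1}+2\alpha\quad\text{a.e. on an interior cell }j.\tag{5}$$

**Part II: probing a cell.** To probe cell $j$, query its endpoints and those of its neighbors in the block. Call an interior cell a *peak* if $\delta_{j-1}>0>\delta_{j+1}$. Define
$$e_j=\begin{cases}\delta_{j-1}-\delta_{j+1}&\text{for a peak},\\ 0&\text{for any other interior cell},\\ 1&\text{for the first or last cell of a block}.\end{cases}$$
Run $\lceil\log_{3/2}(1+e_j/\alpha)\rceil$ rounds of ternary search on the cell. Let $Y_j\le M$ be the largest value of $f$ seen in this probe.

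If $e_j=0$, then by (5) an endpoint is within $2\alpha$ of the maximum on the cell. Otherwise, $f$ is within $\alpha$ of a concave function on the cell whose Lipschitz constant is at most $C(e_j+\alpha)/\omega$. Lemma B.4 then gives error at most $C\alpha$. Consequently,
$$M-C_1m^{-2}\le\max_jY_j\le M.\tag{6}$$

A probe costs at most $C(1+\log(1+e_j/\alpha))\le C\log Q$ queries. We now show that its average cost is constant. For peaks $j$ and $j'\ge j+2$ in one block, (5) gives
$$\delta_{j'-1}+(-\delta_{j+1})\le(j'-j)\alpha,$$
and both terms on the left are positive. Sum this over consecutive even-indexed peaks, and separately over consecutive odd-indexed peaks.

Call the first and last peak of each parity, and the two end cells of each block, *exceptional*. Put $e_j'=0$ for exceptional cells and $e_j'=e_j$ otherwise. The sums give $\sum_je_j'\le2N\alpha$, that is,
$$\frac1N\sum_j\,(1+e_j'/\alpha)\le3.\tag{7}$$
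We store the results of all probes, so no cell is probed twice. There are at most six exceptional cells per block. Over the $S+1$ resolutions used below, they cost $O(\log^3Q)=O(Q)$ queries in total.

**Part III: the estimator.** Use the resolutions $m_s=QL2^{-s}$ for $0\le s\le S$, and let $N_s$ be their cell counts. First probe every cell at resolution $m_S=Q$. By (6) and (7), this costs $O(Q)$ queries and gives a value $Y^*\in[M-C_1Q^{-2},M]$.

For $s<S$, set $L_s=\lceil L2^{-s/2}\rceil$ and $G_s=\lceil N_s/L_s^2\rceil$. Let $Z_s$ be the maximum of $Y_j$ over $G_s$ independent uniform cells at resolution $m_s$. Write $\theta_s(t)=\mathbb P(Z_s>t)$. By (6), $\theta_s(t)=0$ for $t\ge M$, and
$$\theta_s(t)\ge1-e^{-1/L_s^2}\ge\frac1{2L_s^2}\qquad\text{for }t<M-C_1m_s^{-2}.$$

Let $k=4L_s$, let $\mathsf T_k$ be the Chebyshev polynomial, and define
$$p_s(\theta)=\frac{1-\mathsf T_k(1-2\theta)}{2k^2\theta},\qquad\text{so that}\qquad p_s(\sin^2\varphi)=\frac{\sin^2k\varphi}{k^2\sin^2\varphi}.$$
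This is a polynomial of degree $k-1$. It satisfies $p_s(0)=1$ and $0\le p_s\le1$ on $[0,1]$, and $p_s\le1/8$ on $[1/(2L_s^2),1]$. The absolute values of its coefficients sum to at most $\mathsf T_k(3)\le6^k$.

Replace each monomial $\theta^j$ by the indicator that the first $j$ of $k$ independent copies of $Z_s$ all exceed $t$. This gives an unbiased estimate of $p_s(\theta_s(t))$, using the same copies for every $t$. Multiplying independent such estimates gives an unbiased estimate $\widehat\Pi(t)$ of
$$\Pi(t)=\prod_{s<S}p_s(\theta_s(t))^{s+1}.$$
Since $\sum_s(s+1)L_s\le CL$, we have $|\widehat\Pi|\le e^{CL}$. The number of random probes is at most
$$\sum_{s<S}4(s+1)L_sG_s\le C\sum_{s<S}(s+1)\Big(\frac{m_s}{L_s}+L_s\Big)\le CQ\sum_{s\ge0}(s+1)2^{-s/2}\le CQ.$$

Define
$$\widehat M=Y^*+\int_{Y^*}^{Y^*+C_1Q^{-2}}\big(1-\widehat\Pi(t)\big)\,dt.$$
We have $\Pi(t)=1$ for $t\ge M$. For $s<S$ and $t<M-C_1m_s^{-2}$, we have $\Pi(t)\le8^{-(s+1)}$. Therefore
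$$0\le M-\mathbb E\widehat M=\int_{Y^*}^M\Pi(t)\,dt\le C_1m_0^{-2}+\sum_{s<S}C_1m_{s+1}^{-2}\,8^{-(s+1)}\le\frac{2C_1}{(QL)^2}.$$
For a suitable $C_2$, both $|\widehat M-M|$ and $|\widehat M-Y^*|$, as well as $|Y^*-M|$, are at most $e^{C_2L}Q^{-2}$.

**Part IV: a hard budget.** The random cells are drawn independently. By (7), the product of $1+e_j'/\alpha$ over these draws has expectation at most $3^{CQ}$. By Markov's inequality, there is $C_3$ such that the total cost exceeds $C_3Q$ with probability at most $e^{-(C_2+2)Q}$.

If the procedure is about to exceed this budget, stop and return $Y^*$. Since $L\le Q$, this changes the mean by at most $e^{-2Q}Q^{-2}\le(QL)^{-2}$. ∎

*Proof of the upper bound in Theorem 5.1.* We may assume that $q$ and $K$ exceed suitable constants, since otherwise the bound is trivial. Take $Q=\lfloor q/C_4\rfloor$ with $C_4$ large. Let $L$ be the largest power of two not exceeding $\min\{Q,(\log K)/(20C_2)\}$.

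Query every client at $0,1/Q,\dots,1$. Let $M_\gamma^0$ be the maximum of $u(g(\rho))-\gamma\rho$ over this grid. By monotonicity, $0\le M_\gamma-M^0_\gamma\le1/(\varepsilon Q)$ for $\gamma\le1/\varepsilon$.

Let $\overline M^0_\gamma$ be the average of $M^0_\gamma$ over half of the clients. We have $M^0_0=u(1)$ and $\partial_\gamma M_\gamma^0\in[-1,0]$. Integrating the standard deviation of the averaged derivative gives
$$\mathbb E\sup_{\gamma\le1/\varepsilon}\big|\overline M_\gamma^0-\mathbb EM_\gamma^0\big|\le CK^{-1/2}.$$

Split the other half into $2k$ nearly equal batches, where $k=\lceil\log_{3/2}K\rceil$. Minimize (2) over $[0,1/\varepsilon]$ by applying $k$ rounds of ternary search to its negative. To evaluate the objective at $\gamma$, take a fresh batch and compute
$$\gamma\varepsilon+\overline M_\gamma^0+\text{the batch average of }\big(\widehat M-M_\gamma^0\big).$$
Each client receives at most $q$ queries. The batch summands are bounded in absolute value by $CK^{1/20}/Q$. Hence the largest error among the $2k$ evaluations has expectation at most
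$$C\Big(K^{-1/2}+(QL)^{-2}+k^{3/2}K^{-9/20}Q^{-1}\Big).$$

The last term is at most $CK^{-2/5}/Q$. If $Q\ge K^{1/10}$, this is $O(K^{-1/2})$. Otherwise it is $O(Q^{-2}K^{-3/10})=O((QL)^{-2})$. Since $QL\asymp q\min\{q,\log K\}$, Lemma B.4 completes the proof. ∎

### D.2 The lower bound

*Proof of the lower bound in Theorem 5.1.*

**Part I: encoding bits.** Choose $[a,b]\subset(0,1)$ and $\kappa>0$ such that $u',u''\ge\kappa$ on $[a,b]$. Define
$$D(x)=\begin{cases}u(a),&x\le a,\\ u(x),&a\le x\le b,\\ u(b)+\|u'\|_\infty(x-b),&x\ge b.\end{cases}$$
This is a convex nondecreasing majorant of $u$.

Put $a'=(a+b)/2$ and cut $[a',b]$ into $m$ equal cells. In cell $j$, place a smooth bump $\beta_j\ge0$ of height $c_0m^{-2}$ with $|\beta_j'|,|\beta_j''|\le\kappa/2$. The constant $c_0>0$ does not depend on $m$. For $z\in\{0,1\}^m$ and $\gamma_0=\|u'\|_\infty+\kappa$, let
$$d_z=\frac1{\gamma_0}\Big(D-u(a)-\sum_jz_j\beta_j\Big)\in\mathcal D_1.$$
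Then
$$M_{\gamma_0}(d_z)=u(a)+c_0m^{-2}\,\mathbf 1(z\ne0).\tag{8}$$
Some maximizer lies in $[a',b]$, where $d_z\ge\varepsilon_0:=(u(a')-u(a))/\gamma_0$.

The curves are strictly increasing on $[a',b]$, and their values at cell boundaries do not depend on $z$. So each answer depends on at most one bit, whose index is determined by the radius. This remains true after the rescaling in Lemma B.3.

**Part II: matching moments.** Set
$$L=\min\{q,\lceil\log_2(4K)\rceil\},\qquad B=\frac L{4eq},\qquad m=\lceil7L^2/B\rceil\asymp qL,$$
and let $\psi(\theta)=(1-\theta)^m$.

No polynomial $p$ of degree at most $L$ is uniformly within $1/8$ of $\psi$ on $[0,B]$. Such a polynomial would satisfy $p(0)-p(1/m)\ge1-e^{-1}-\frac14>\frac13$. But Markov's polynomial inequality, $\|p'\|_\infty\le2L^2B^{-1}\|p\|_\infty$, bounds this difference by $\frac{2L^2}{Bm}\cdot\frac98\le\frac9{28}<\frac13$.

By the Hahn–Banach and Riesz theorems, there is a signed measure of norm one on $[0,B]$ that annihilates these polynomials and integrates $\psi$ to at least $1/8$. Twice its positive and negative parts are probability measures $\pi_0,\pi_1$. Their first $L$ moments agree, and $\int\psi\,d(\pi_0-\pi_1)\ge1/4$.

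Under $\nu_i$, each client draws its own $\theta\sim\pi_i$ and then independent Bernoulli$(\theta)$ bits $z_1,\dots,z_m$. By (8),
$$\mathbb E_{\nu_1}M_{\gamma_0}-\mathbb E_{\nu_0}M_{\gamma_0}\ge\frac{c_0}{4m^2}.$$

**Part III: indistinguishability.** Given $\theta$, each newly read bit is an independent Bernoulli$(\theta)$ variable, however its index was chosen. So any event about one client's answers is an event about $q$ such bits.

In the multilinear expansion of its indicator, each coefficient of degree $j$ has absolute value at most $2^j$. The probabilities of the event under $\nu_0$ and $\nu_1$ therefore differ by at most
$$\sum_{L<j\le q}\binom qj(2B)^j\le\sum_{L<j\le q}\Big(\frac{2eqB}j\Big)^j.$$
This sum is empty if $L=q$. Otherwise it is at most $2^{-L}\le1/(4K)$. By Lemma B.2, the transcript laws are within total variation $1/4$.

If two values differ by $\Delta$ and the transcript laws are within total variation $1/4$, every estimator has expected error at least $3\Delta/8$ under one of them. Lemma B.3 thus gives $\mathsf{Err}_u\gtrsim(qL)^{-2}$ for $\varepsilon\le\varepsilon_0$.

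Finally, take $m=1$, and let the single bit have mean $\frac12$ or $\frac12+\frac1{8\sqrt K}$. By Pinsker's inequality, the laws of all $K$ bits are within total variation $1/4$. The same argument gives $\mathsf{Err}_u\gtrsim K^{-1/2}$. The larger of the two bounds is at least half their sum. ∎

## E. Proofs of Remarks in Section 6

*Proof of Remark 6.1.* By Lemma B.1, the hard clients are point masses. They equal their empirical laws for every $n$, so the lower bounds are unchanged.

For the upper bounds, the empirical laws $\widehat P_k$ are independent samples from a meta-distribution $\mu_n$, and our protocols estimate $V_u(\mu_n,\varepsilon)$. By (2),
$$|V_u(\mu_n,\varepsilon)-V_u(\mu,\varepsilon)|\le\mathrm{Lip}(u)\,\mathbb E\|g_{\widehat P}-g_P\|_\infty.$$
Let $\phi_\gamma(z)=\sup_{z'}[\ell(z')-\gamma c(z,z')]\in[0,1]$. Duality on $\mathcal Z$ gives $g_P(\rho)=\inf_\gamma\{\gamma\rho+\mathbb E_P\phi_\gamma\}$ for $\rho>0$. Together with continuity at $\rho=0$, this yields
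$$\|g_{\widehat P}-g_P\|_\infty\le\int_0^1\sup_\gamma\big|(\widehat P-P)(\phi_\gamma>t)\big|\,dt.$$
For fixed $t$, the sets $\{\phi_\gamma>t\}$ are nested in $\gamma$. By the DKW inequality (Massart, 1990), the supremum exceeds $x$ with probability at most $2e^{-2nx^2}$. Its mean is therefore at most $\sqrt{\pi/(2n)}$. ∎

*Proof of Remark 6.2.* The first claim is Markov's inequality. For the second, each of our lower bounds uses a pair with $V_u(\mu_1,\varepsilon)\ge V_u(\mu_0,\varepsilon)+\Delta$ and transcript laws within total variation $1/4$. A valid certificate is at least $V_u(\mu_1,\varepsilon)$ with probability $0.9$ under $\mu_1$. The same event has probability at least $0.65$ under $\mu_0$. ∎

*Proof of Remark 6.3.* Use the curves $d_z$ of Appendix D.2 with $m=2q+2$. Rescale them so that they equal $\varepsilon$ at the midpoint of $[a',b]$, and let $\gamma$ be the correspondingly rescaled $\gamma_0$. Run the protocol on $K$ copies of $d_0$. By (2) and (8), the empirical robust value is at most $\gamma\varepsilon+u(a)$.

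Each client has an unread bit on each side of the midpoint. Set these two bits to one, which leaves the transcript unchanged. For every client, $u-\gamma d_z$ now has one maximizer with $d_z<\varepsilon$ and one with $d_z>\varepsilon$. Hence $\gamma$ is optimal in (2), and the value is $\gamma\varepsilon+u(a)+c_0m^{-2}$.

The protocol's output must be at least this large. On the original input it therefore has excess at least $c_0(2q+2)^{-2}$. ∎
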